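# Estimating a Probability Using Finite Memory and a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract**—A time-invariant probabilistic machine with $n$ states can estimate the bias of a coin with long-run mean-square error of order $1/n$, and no better. We show that this barrier disappears when the designer knows approximately when the estimate will be read, even though the machine is given no clock. Suppose that the estimate must be accurate at every sample size between $t$ and $(1+\lambda)t$, where $t\ge n^6$ and $100/\sqrt t\le\lambda\le1$. Then, up to powers of $\log n$, the minimax mean-square error is
$$\lambda^{2/3}/n+n^{-5/4}.$$
The machine attaining this rate stores a running sum in its own delay. The lower bound extends the Markov chain tree method from long-run averages to finite times. Some restriction on $\lambda$ is necessary: if the sample size is known exactly and is at least $e^n$, then error $O((\log n/n)^{3/2})$ is achievable. We do not prove a matching lower bound in that case.

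## I. Introduction

A *finite-state estimator* (FSE) reads independent bits, each equal to one with unknown probability $p=1-q$. It has $n$ states, a start state, and two stochastic matrices $P_0,P_1$ that govern its transitions on inputs zero and one. The matrices do not change with time. Each state carries an estimate of $p$, and $\sigma_i^2(p)$ denotes the mean-square error after $i$ inputs.

The long-run behavior of such machines is well understood. Samaniego [13] obtained error $O(1/n)$. Leighton and Rivest [9] proved a matching lower bound for the long-run average of $\sigma_i^2$, and Berg, Ordentlich, and Shayevitz [2] attained the same rate deterministically. Having only $n$ possible estimates forces an error of just $\Omega(1/n^2)$. The extra factor of $n$ is the cost of learning with a finite memory.

In this paper we ask whether that cost must be paid when the estimate is wanted at a prescribed time. Define
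$$\sigma_*^2(n,t,\lambda)=\inf_{n\text{-state FSE's}}\ \ \max_{t\le i\le(1+\lambda)t}\ \ \sup_{0\le p\le1}\sigma_i^2(p).$$
The designer knows $t$ and $\lambda$, but all timekeeping must be done within the $n$ states. When $t$ is much larger than $n$, the machine cannot count its inputs, and a deadline might seem to be of little use. In fact it changes the exponent.

*Theorem 1:* There are absolute constants $c,C>0$ such that, for all sufficiently large $n$, all $t\ge n^6$, and all $100/\sqrt t\le\lambda\le1$,
$$\frac{c}{\log^{14}n}\left(\frac{\lambda^{2/3}}n+\frac1{n^{5/4}}\right)\le\sigma_*^2(n,t,\lambda)\le C\log n\left(\frac{\lambda^{2/3}}n+\frac1{n^{5/4}}\right).$$
The upper bound holds for all $0\le\lambda\le1$. The lower bound does not need $t\ge n^6$.

At $\lambda=1$ this is the long-run rate, up to logarithms. The error falls as the deadline becomes sharper, and it levels off at $\lambda=n^{-3/8}$.

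The gain has a simple explanation. An FSE cannot read the time, but it can delay itself. Suppose that it runs around a cycle, performs a test on each lap, and pauses whenever the test succeeds. Its position at the deadline then reveals the number of successes. The test and the cycle use separate states, so their sizes add. Keeping a counter during the test would multiply them.

An exactly known sample size allows a further gain, because the cycle can then be traversed without random error.

*Theorem 2:* If $t\ge e^n$, then $\sigma_*^2(n,t,0)=O((\log n/n)^{3/2})$.

Thus Theorem 1 needs some lower limit on $\lambda$. For $\lambda<100/\sqrt t$ we prove upper bounds only.

Section II develops the facts about Markov chains that we need. Section III constructs the estimator of Theorem 1, and Section IV proves the lower bound. Section V proves Theorem 2. Related work and open questions appear in Section VI. The main analytic tool is proved in the Appendix.

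Throughout, $L=\log n$, $n$ is large, and $\lesssim$ hides an absolute constant. We put $\theta=\log(p/q)$, and a prime denotes $\partial/\partial\theta$. The norm of a matrix is its largest absolute row sum.

## II. Markov Chains at Finite Times

If the inputs arrive as a Poisson process, the state of an FSE is a continuous-time Markov chain. Its generator $Q^\circ$ is a constant multiple of $pP_1+qP_0-I$. We first bound the speed at which the law of a chain can move.

*Lemma 1:* The law $\mu_s$ of any $n$-state continuous-time chain satisfies $\|\partial_s\mu_s\|_1\le2n/s$.

*Proof:* Discard unreachable states, and put $u=\partial_s\log\mu_s$ and $\mathcal I=\sum_x\mu_s(x)u(x)^2$. If $Q$ is the generator, differentiation gives
$$-\partial_s\mathcal I=\sum_{x\ne y}\mu_s(x)Q(x,y)(u(y)-u(x))^2.$$
Sort the values of $u$. Let $\Delta_i$ be the $i$th gap between them, and let $F_i$ be the sum of $\mu_su$ over the states above that gap. Then $0\le F_i\le\sqrt{\mathcal I}$ and $\mathcal I=\sum\Delta_iF_i$. Since $F_i$ is the net upward flow across the gap, $-\partial_s\mathcal I\ge\sum\Delta_i^2F_i$. Cauchy's inequality yields $\mathcal I^2\le-n\sqrt{\mathcal I}\,\partial_s\mathcal I$. So $\mathcal I^{-1/2}$ grows at rate at least $1/(2n)$ while $\mathcal I>0$, and $\|\partial_s\mu_s\|_1\le\sqrt{\mathcal I}\le2n/s$. ∎

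For $r>0$, let $R^\circ_r=r(r-Q^\circ)^{-1}$ be the transition matrix over an exponential time of rate $r$. Choose a rooted spanning forest of the states with probability proportional to
$$r^{\#\text{roots}}\prod_{(x,y)}Q^\circ(x,y),$$
where the product is over its edges, directed toward the roots. Let $\rho(x)$ be the root of the tree containing $x$. Apply the Markov chain tree theorem [9] after giving each state an absorbing copy, entered at rate $r$. The result is
$$R^\circ_r(x,y)=\Pr\{\rho(x)=y\}.$$
Wilson's algorithm [14] generates this forest. From the states in any order, it runs independent walks, each until it is killed at rate $r$ or meets the existing forest, and adds their loop-erasures.

Each of the $n$ factors in the weight is a nonnegative combination of $p$ and $q$, since $r=rp+rq$. Label the forest by selecting one term from each factor, with probability proportional to its value. Let $N$ count the selected multiples of $p$. The labeled forest has probability $e^{\theta N-\psi(\theta)}$ times a factor independent of $\theta$. Hence $\psi$ is convex, $0\le\psi'=EN\le n$, and
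$$(E\Phi)'=\operatorname{Cov}(N,\Phi)\tag{1}$$
for every fixed function $\Phi$ of the forest.

To bound the transition rates, we replace $Q^\circ$ by its Yosida approximation
$$Q=r_*(R^\circ_{r_*}-I),\qquad r_*=n^8.$$
Running $Q$ for time $s$ amounts to running $Q^\circ$ for an independent time with mean $s$ and variance $2s/r_*$. By Lemma 1, the two laws differ by $O(n^{-3})$ for $1\le s\le2$. Also $\|Q\|\le2r_*$, and $\|Q'\|\le nr_*$ by (1). A direct calculation gives
$$R_r:=r(r-Q)^{-1}=(1-\beta)I+\beta R^\circ_{\beta r},\qquad\beta=\frac{r_*}{r+r_*}.$$

The *scales* are $r=1,2,4,\ldots,r_{\max}$, where $n^{30}\le r_{\max}<2n^{30}$. The forest *at scale* $r$ is the one with parameter $\beta r$. It satisfies
$$\beta\Pr\{\rho(x)=y\}\le R_r(x,y).\tag{2}$$
For $1\le A\le n$, call $\theta$ *$A$-regular* if $\Pr\{|N-EN|>A\}\le n^{-100}$ at every scale.

*Lemma 2:* At an $A$-regular $\theta$, for every scale $r$ and every real array $\Psi$,
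$$|R_r'(x,y)|\le AR_r(x,y)+n^{-99},\tag{3}$$
$$\Big(\sum_{x,y}\Psi(x,y)R_r'(x,y)\Big)^2\le4A^2\beta\,E\sum_y\Big(\sum_{x:\rho(x)=y}|\Psi(x,y)|\Big)^2.\tag{4}$$

*Proof:* Inequality (3) follows from (1) and (2). For (4), start Wilson's algorithm at $x$ and then at $\bar x$. If their roots are distinct states $y,\bar y$, the two independent walks were killed at $y$ and $\bar y$. Thus
$$\Pr\{\rho(x)=y,\rho(\bar x)=\bar y\}\le\Pr\{\rho(x)=y\}\Pr\{\rho(\bar x)=\bar y\}.$$
For $\Psi\ge0$, the variables $\Phi_y=\sum_{x:\rho(x)=y}\Psi(x,y)$ therefore have nonpositive covariances, and $\operatorname{Var}\sum\Phi_y\le E\sum\Phi_y^2$. Splitting a general $\Psi$ into positive and negative parts costs a factor of two. Now use (1), Cauchy's inequality, and $\operatorname{Var}N\le2A^2$. ∎

Put $D_r=rR_r'=R_rQ'R_r$ and $W=(I+R_r)/2$. The rows of $D_r$ sum to zero. The resolvent identity, (3), and $\|R_r-I\|\le\|Q\|/r$ show that, at an $A$-regular $\theta$,
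$$R_r=WR_{2r},\quad D_r=WD_{2r}W,\quad\|D_r\|\lesssim rA,\quad\|D_{r_{\max}}-Q'\|\le1.\tag{5}$$

*Lemma 3:* Kill the chain $Q$ at a rate $\kappa(x)\ge1$ that does not depend on $\theta$. The law $\xi$ of the state where it dies satisfies $\|\xi'\|_1\lesssim AL$ at every $A$-regular $\theta$.

*Proof:* Fix a function $v$ with $|v|\le1$. Let $\mu_0$ be the initial law, $\nu=\mu_0(\kappa-Q)^{-1}$, and $h=(\kappa-Q)^{-1}\kappa v$. Then $\|\nu\|_1\le1$, $|h|\le1$, $\xi=\nu\kappa$, and $(\xi v)'=\nu Q'h$. By (5), it suffices to bound each difference
$$\nu D_{2r}h-\nu D_rh=\nu(I-W)D_{2r}h+\nu WD_{2r}(I-W)h$$
by $O(A)$. The identity $\nu-\nu R_r=(\mu_0-\xi)R_r/r$ handles the first term.

For the second, let $b=(r+\kappa-Q)^{-1}\kappa\mathbf 1$ be the probability of dying before an exponential time of rate $r$. Then $|(I-W)h|\le b$. Moreover $r\nu b\le1$, because $r\nu(r+\kappa-Q)^{-1}\le\nu$. By (3), the second term is at most
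$$2rA\,\nu R_rb+1\le2A(r\nu b+\xi R_rb)+1\le4A+1$$
in absolute value. ∎

The next result, proved in the Appendix, carries this information over to a short window of time.

*The Sensitivity Theorem:* Let $1\le\omega\le2n^2$. Kill the chain $Q$ at a rate $\kappa(x)\in[0,\omega]$ that does not depend on $\theta$, and let $\mu_s$ be its subprobability law. For a set $G$ of states, put
$$\phi=\omega\int_1^{1+1/\omega}\mu_s(G)\,ds,\qquad f=\int_0^4\mu_s(G)\,ds.$$
At every $A$-regular $\theta$,
$$|\phi'|\lesssim AL^{5/2}\big(1+\sqrt{\omega f}\big).$$

The product $\omega f$ is the time spent in $G$, measured in window lengths. It plays the role of the number of laps in the following construction.

## III. An FSE That Stores a Sum in Its Delay

We prove the upper bound in Theorem 1. Replacing each input by a fair bit with probability $2/3$ changes $p$ to $(1+p)/3$. This uses no states and costs a factor of nine in the error, so we assume $1/3\le p\le2/3$. For a small constant $c$, set
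$$a=\lfloor c\sqrt{n/L}\rfloor,\qquad k=\lfloor c\min(\lambda^{-2/3},n^{1/4})\rfloor.$$

Samaniego's machine [13] records the number of ones in an urn of $m$ bits, and each input replaces a randomly chosen bit. Once all the bits have been replaced, its state is binomial with parameters $m,p$. With $m=n-1$, its error at times beyond $n^6$ is $O(1/n)$. This suffices if $k=O(L)$, so assume that $k/L$ exceeds a large constant.

The first stage runs this machine with $m=\lceil Ca^2L\rceil$, where $C$ is a large constant, and stops with probability $n^{-4}$ at each step. It rounds its estimate of $\theta$ to a multiple $\tilde\theta$ of $1/a$ in $[-1,1]$. Except with probability $O(n^{-2})$, it stops within $n^5/2$ steps, has replaced every bit, and achieves $|\tilde\theta-\theta|\le1/a$.

The second stage has separate states for each $\tilde\theta=\log(\tilde p/\tilde q)$. It repeats the following lap forever.

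1) Traverse a *main line* of $2k^2$ states.
2) Run a walk from $0$ until it reaches $\pm a$. On input one, step up with probability $\tilde q$. On input zero, step down with probability $\tilde p$.
3) If the walk ended at $+a$, traverse a *detour* of $k$ states.

By the gambler's ruin formula, the detours occur independently with probability
$$\pi=\frac1{1+e^{-a(\theta-\tilde\theta)}}\in[1/4,3/4].\tag{6}$$
On the main line and the detour, the machine ignores its input and advances with probability $1/w$, where
$$w=t/K,\qquad K=2k^3+\tfrac32k^2.$$
Call each advance a *tick*. Since $K\le4k^3\le n$, we have $w\ge n^5$. The number of states is at most $m+1+(2a+1)(2k^2+k+2a)$, which is at most $n$ for small $c$.

Fix a sample size in $[t,(1+\lambda)t]$, and let $V$ be the number of ticks up to then. Each walk has expected duration $O(a^2)$ from any position. Except with probability $O(n^{-2})$, we therefore have $V\le3K$, at most $6k$ walks have begun, and each has taken at most $n^2$ steps. The first stage and the walks then consume at most $w$ steps in all.

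Index the random choices that produce ticks by the successive steps spent on main lines and detours. On the event just described, $V$ lies between the numbers of successes in the first $\lfloor t-w\rfloor$ and the first $\lfloor(1+\lambda)t\rfloor$ choices. These binomial variables have means within $2+\lambda K=O(k^{3/2})$ of $K$.

Let $S$ be the number of detours in the first $k$ laps, and put
$$Z=(V-K)-k(S-k\pi).$$
Binomial tail and variance bounds give an event of probability $1-O(n^{-2})$ on which $|Z|<k^2/2$, and on which the integral of $Z^2$ is $O(k^3)$. The first $k$ laps take $2k^3+kS$ ticks. On this event the machine is thus on its $(k+1)$st main line, at position
$$y=\tfrac32k^2-k^2\pi+Z\in(0,2k^2).$$

At position $y$, we estimate $\pi$ by $3/2-y/k^2$, truncated to $[1/4,3/4]$. Solving (6) turns this into an estimate of $\theta$, and hence of $p$, with error $O(|Z|/(ak^2))$. All other states estimate $1/2$. The mean-square error is
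$$O\Big(\frac1{a^2k}+\frac1{n^2}\Big)=O\Big(\frac L{nk}\Big),$$
as required.

## IV. The Lower Bound

Suppose that an FSE has mean-square error at most $\varepsilon^2$ throughout $[t,(1+\lambda)t]$. Let its inputs arrive at rate $t(1+\lambda/3)$. At any time $s\in[1,1+\lambda/6]$, Chebyshev's inequality puts the number of inputs in that range, except with probability at most $18/(\lambda^2t)<0.01$. Let $X_s$ be the chain with the generator $Q$ of Section II.

We first find an interval of regular parameters. Divide $[-1,1]$ into blocks of length $n^{-1/2}$. There are $O(L)$ scales, and at each scale $\psi'$ increases by at most $n$ in total. By averaging, some block $J$ has two properties:

- At every scale, $\psi'$ increases by $O(L\sqrt n)$ over $J$ and its two neighbors.
- Only $O(\sqrt n)$ states have estimates whose log-odds lie in $J$.

For $\theta\in J$ and $z=\pm n^{-1/2}$,
$$\log Ee^{z(N-EN)}=\psi(\theta+z)-\psi(\theta)-z\psi'(\theta)=O(L).$$
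Hence all of $J$ is $A$-regular with $A=CL\sqrt n$ for a suitable constant $C$.

Take an interval $J_0\subset J$ of length $1/A$ and divide it into $B$ equal cells, where $B$ will be chosen below. Let $\theta_j$ be the midpoint of cell $j$, and let $G_j$ be the set of states whose estimates have log-odds in that cell. If $\varepsilon\le c/(AB)$ for a small constant $c$, then
$$\Pr_{\theta_j}\{X_s\in G_j\}\ge3/4\qquad(1\le j\le B,\quad1\le s\le1+\lambda/6).\tag{7}$$
Whenever (7) is impossible, we may therefore conclude that
$$\varepsilon^2\gtrsim\frac1{nL^2B^2}.\tag{8}$$

*Lemma 4:* Let $1\le\omega\le2n^2$, and kill the chain at a constant rate $\kappa_0\in[0,\omega]$ on a fixed set $U$. Let $\phi_j$ be the quantity in the sensitivity theorem for $G_j\cap U$. Then
$$\sum_j\phi_j(\theta_j)\lesssim L^{3/2}\bigg(B^{1/2}+\Big(\frac{B\omega}{1+\kappa_0}\Big)^{1/4}\bigg).$$

*Proof:* Let $f_j$ be the corresponding occupation time, and apply Lemma 3 with rate $1+\kappa_01_U$. Since $f_j\le e^4\xi(G_j\cap U)/(1+\kappa_0)$,
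$$\sum_j\sup_{J_0}f_j\le\frac{e^4}{1+\kappa_0}\Big(1+\int_{J_0}\|\xi'\|_1\,d\theta\Big)\lesssim\frac L{1+\kappa_0}.$$
By the sensitivity theorem, the functions $\phi_j$ have Lipschitz constants $\Lambda_j$ on $J_0$ with
$$|J_0|\sum_j\Lambda_j\lesssim L^{5/2}\Big(B+\sqrt{B\omega L/(1+\kappa_0)}\Big).$$
Now $\phi_j$ is at least $\phi_j(\theta_j)/2$ on an interval of length $\frac12\min(|J_0|,\phi_j(\theta_j)/\Lambda_j)$. Consequently
$$\phi_j(\theta_j)\le\frac4{|J_0|}\int_{J_0}\phi_j+2\Big(\Lambda_j\int_{J_0}\phi_j\Big)^{1/2}.$$
Sum over $j$, using $\sum_j\phi_j(\theta)\le1$ and Cauchy's inequality. ∎

The term $\lambda^{2/3}/n$ matters only when $\lambda\ge n^{-3/8}$. In that case take $\omega=6/\lambda$ and $\kappa_0=0$, with $U$ the set of all states. For $B=\lceil L^4\lambda^{-1/3}\rceil$, the bound of Lemma 4 is $o(B)$, contrary to (7). By (8), $\varepsilon^2\gtrsim\lambda^{2/3}/(nL^{10})$.

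It remains to refute (7) for
$$B=\lceil L^6n^{1/8}\rceil,$$
which will give $\varepsilon^2\gtrsim n^{-5/4}/L^{14}$. We show that a machine this accurate in a short window must be almost as accurate in a window twice as long. Put
$$S(\tau)=\frac1B\sum_j\frac1\tau\int_1^{1+\tau}\Pr_{\theta_j}\{X_s\in G_j\}\,ds.$$
Let $\delta\in[L^{-2},2L^{-2})$ and $\tau\in(n^{-2}/2,1]$ be powers of two, and set
$$\omega=\frac1\tau,\qquad r=\frac1{\delta\tau},\qquad\gamma=\frac{\delta B}{\sqrt n},\qquad\kappa_0=\frac{\gamma\delta^3\omega}L.$$
Let $U$ be the set of states with $R_r(x,x)\ge\gamma$ at $\theta_1$. By (3), throughout $J_0$ we have $R_r(x,x)\ge\gamma/3$ on $U$ and $R_r(x,x)\le3\gamma$ off $U$.

Write $m(x)=\int_0^{1/r}e^{vQ}(x,x)\,dv$. Stopping at the first visit to $x$ shows that the expected time at $x$ during any interval of length $1/r$ is at most $m(x)$. It follows that $rm(x)/e\le R_r(x,x)\le2rm(x)$, and so
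$$m(x)\ge\gamma\delta\tau/6\quad(x\in U),\qquad rm(x)\le9\gamma\quad(x\notin U).\tag{9}$$

Place marks on the path at rate $\kappa_0$ while it is in $U$, and let $T$ be the time of the first mark.

*Lemma 5:* The contribution to $S(\tau)$ from times $s<T$ is $O(\delta)$.

*Proof:* By (9), each state outside $U$ has average probability at most $9\gamma$ in the window. The sets $G_j$ contain $O(\sqrt n)$ states in all, so these states contribute $O(\gamma\sqrt n/B)=O(\delta)$. For states in $U$, use Lemma 4. Since $B\omega/\kappa_0\le L^9\sqrt n$, they contribute $O(L^{15/4}n^{1/8}/B)=O(\delta)$. ∎

*Lemma 6:* $S(2\tau)\ge S(\tau)-O(\delta)$.

*Proof:* Fix $j$ and work at $\theta_j$. Let $g=\omega1_{[1,1+\tau]}$ and, for all real $s$,
$$H_s(x)=\int_0^\infty g(s+v)\,e^{vQ}1_{G_j}(x)\,dv.$$
This function lies in $[0,1]$ and is $\omega$-Lipschitz in $s$. Times after $T$ contribute $EH_T(X_T)$ to the average probability of $G_j$ over $[1,1+\tau]$. They contribute $EH_{T-\tau}(X_T)$ to the average over $[1+\tau,1+2\tau]$. (Both variables are zero if $T=\infty$.) By Lemma 5, it suffices to show that these expectations differ by $O(\delta)$.

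For every shift $c$, the process $M_s=H_{s+c}(X_s)$ is a supermartingale in $[0,1]$ that is eventually zero. Hence
$$E(M_{s+v}-M_s)^2\le E(M_{s+v}^2-M_s^2)+2E(M_s-M_{s+v}),$$
and the integral of the left side over $s\ge0$ is at most $2v$. Keeping only the event $X_{s+v}=X_s$ gives
$$\int_0^\infty\sum_x\Pr\{X_s=x\}\,e^{vQ}(x,x)\big(H_{s+c+v}(x)-H_{s+c}(x)\big)^2ds\le2v.$$

Put $e_s(x)=(|H_{s-\tau}(x)-H_s(x)|-\delta)^+$. If $v\le\delta\tau$, then $e_s(x)$ is at most the sum of $\lfloor\tau/v\rfloor$ absolute increments of $H$ over intervals of length $v$. By Cauchy's inequality,
$$\int_0^\infty\sum_x\Pr\{X_s=x\}\,e^{vQ}(x,x)\,e_s(x)^2\,ds\le2\tau^2/v.$$
Integrate over $\gamma\delta\tau/12\le v\le\delta\tau$. For $x\in U$, (9) shows that the integral of $e^{vQ}(x,x)$ over this range is at least $\gamma\delta\tau/12$. Therefore
$$Ee_T(X_T)^2\le\kappa_0\int_0^\infty\sum_{x\in U}\Pr\{X_s=x\}\,e_s(x)^2\,ds\lesssim\frac{\kappa_0\tau L}{\gamma\delta}=\delta^2.$$
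The two expectations thus differ by $O(\delta)$. ∎

For the power of two $\tau_0\in(n^{-2}/2,n^{-2}]$, Lemma 1 and (7) give $S(\tau_0)\ge1/2$. After $O(L)$ applications of Lemma 6, we have $S(1)\ge1/2-O(1/L)$. But when $\tau=1$, a mark occurs before time $2$ with probability at most $2\kappa_0\le2\delta$. Lemma 5 then gives $S(1)=O(\delta)$. This contradiction completes the proof of Theorem 1.

## V. Exactly Known Sample Sizes

We now prove Theorem 2. Again assume $1/3\le p\le2/3$, and take $a$ and $m\le n/2$ as in Section III. The machine will keep exact time modulo $a$, apart from deliberate pauses.

The first stage makes repeated attempts. An attempt draws $j\in\{1,\ldots,m\}$ with probability proportional to $m^j/j!$, and succeeds if the next $j$ inputs are all ones. It needs only $m$ states, since the machine can count the ones and decide after each whether $j$ has been reached. After a failure, the machine waits on a shared line of $a$ states until the number of inputs read is a multiple of $a$.

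Each attempt succeeds with probability at least $3^{-m}$. The successful $j$ is Poisson with mean $mp$, conditioned to lie in $[1,m]$. Round $j/m$ to a multiple $\tilde p$ of $1/a$ in $[1/4,3/4]$. Except with probability $O(n^{-2})$, the stage takes at most $t/n^2$ steps and $|\tilde p-p|\le1/a$. It ends at a time congruent to $j$ modulo $a$.

For each $\tilde p$, the second stage has a ring of $a$ positions, entered at position $j\bmod a$. The machine advances one position per input, and a flag records whether the current lap has contained only ones. After a full lap of ones, it pauses for one step with probability $a^2/(100t\tilde p^{\,a})\le1$. The total number of states is $m+O(a^2)\le n$.

Let $S$ be the number of pauses completed by time $t$. The position at that time is $t-S\bmod a$. There are at most $t/a$ laps, so $S$ is bounded above by a binomial variable with mean at most
$$\mu=\frac a{100}\Big(\frac p{\tilde p}\Big)^a\in\Big[\frac{e^{-4}a}{100},\frac{e^4a}{100}\Big].$$
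Thus $S<a$ except with probability $e^{-\Omega(a)}$, and in that case the position determines $S$. At least $(t-t/n^2)/a-4$ full laps have then been completed, together with their pauses. So $S$ lies between two binomial variables with means $\mu(1-O(n^{-2}))$.

Estimate $\mu$ by the decoded value of $S$, truncated to the displayed interval, and solve for $p$. The estimate of $\mu$ has mean-square error $O(a)$, and $dp/d\mu=O(a^{-2})$. The resulting mean-square error is $O(a^{-3}+n^{-2})=O((L/n)^{3/2})$. This proves Theorem 2.

## VI. Remarks

The theory of time-invariant finite-memory inference begins with Hellman and Cover [7]. Finite sample sizes were studied for hypothesis testing in [5], [6]. For estimation, the rates in [2], [9], [13] concern the long run. The finite-sample risk defined in the survey [3] is a supremum over all later sample sizes, so it too is subject to the long-run bound. Machines whose transitions vary with time [4], [12] have a free clock and form a different model. We know of no earlier time-invariant estimator with worst-case error $o(1/n)$.

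Several ingredients have earlier sources. The arrangement of about $\sqrt n$ local tests, each with about $\sqrt n$ states, appears in [2]. Tests based on long runs go back to [4]. The nonnegative forest polynomials behind (1) are the central idea of [9], and Jain and Tyagi [8] used exponential families to show that only $O(\sqrt n)$ states are effective near some parameter. The random forests are those studied in [1]. Owen and Horowitz [11] derive steady-state sensitivity bounds from the tree theorem. Lemma 1 is similar in spirit to the $n/t$ bound on hitting probabilities in [10], and Lemma A1 below is modeled on Tanaka's formula for local time.

The following questions remain.

1) What is the optimal error for an exactly known sample size? In particular, is the exponent $3/2$ in Theorem 2 optimal, and can $5/4$ be exceeded with polynomially many samples?
2) Can the logarithmic gap in Theorem 1 be closed, and how small can $t$ be?
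3) Can a deterministic FSE attain the rate of Theorem 1?
4) Linear FSE's are universal in the long run [9]. Do they gain any power of $n$ from a deadline?

## Appendix: Proof of the Sensitivity Theorem

Let $X$ be the unkilled chain, $Z_s=\exp(-\int_0^s\kappa(X_v)\,dv)$, and $g=\omega1_{[1,1+1/\omega]}$. Define
$$h_s=\int_0^\infty g(s+v)\,e^{v(Q-\kappa)}1_G\,dv.$$
Then $0\le h_s\le1$, $h_s=0$ for $s\ge2$, and $|\partial_sh_s|\le\omega$. The backward equation $-\partial_sh_s=(Q-\kappa)h_s+g(s)1_G$ gives $|Qh_s|\le3\omega$. For every shift $c$, the process $Z_sh_{s+c}(X_s)$ is a supermartingale. Differentiating the matrix exponential gives
$$\phi'=\int_0^2\mu_sQ'h_s\,ds.$$

We recover this integral one scale at a time. At scale $r$ we discard changes in $h$ small enough to be explained by the passage of time. Let
$$\ell_r=100L/r,\qquad u_r=300\,\omega\ell_r,\qquad[z]_u=\operatorname{sign}(z)(|z|-u)^+,$$
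$$Y_r=\int_0^2\sum_{x,y}\mu_s(x)D_r(x,y)\,[h_s(y)-h_s(x)]_{u_r}\,ds.$$
We have $Y_r=0$ when $u_r\ge1$, and in particular $Y_1=0$. By (5) and $\|Q'\|\le n^9$, we have $Y_{r_{\max}}=\phi'+O(1)$. It is therefore enough to prove
$$|Y_{2r}-Y_r|\lesssim AL^{3/2}(1+\sqrt{\omega f})\tag{10}$$
for each scale $r<r_{\max}$ with $u_r\le2$. Fix such a scale and write $\ell=\ell_r$, $u=u_r$.

We first count the large movements of $h$. Put
$$\chi(d,\Delta)=\frac{|d|}{u+|\Delta|}$$
if this ratio is at least $1/24$, and put $\chi(d,\Delta)=0$ otherwise. Let $(\bar X,\bar Z)$ be an independent copy of $(X,Z)$.

*Lemma A1:* Fix $0\le v\le3\ell$. For $s,\bar s\in[0,2]$ write
$$a=h_s(X_s),\quad b=h_s(\bar X_{\bar s}),\quad d=h_s(X_{s+v})-a,\quad\bar d=h_s(\bar X_{\bar s+v})-b.$$
Then
$$\int E\,Z_s\chi(d,a)\,ds\lesssim\ell/u,\tag{11}$$
$$\iint E\,\bar Z_{\bar s}\chi(\bar d,b)\,ds\,d\bar s\lesssim\ell f/u,\tag{12}$$
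$$\iint E\,Z_s\bar Z_{\bar s}\big(\chi(d,a-b)+\chi(\bar d,a-b)\big)1_{\{b\ge u/2\}}\,ds\,d\bar s\lesssim L\ell f/u.\tag{13}$$

*Proof:* On $[0,1]^2$ consider
$$\Gamma(a,b)=\min(a,b)+\frac u2\log\Big(1+\frac{|a-b|}u\Big).$$
This function is nonnegative, concave, and nondecreasing in each variable. Its second derivative in either variable is $-u/(2(u+|a-b|)^2)$. Hence, after a displacement $z$ in one variable with $|z|\ge(u+|a-b|)/48$, it lies below its tangent by at least a constant times $u|z|/(u+|a-b|)$.

Put
$$a^*=\frac{Z_{s+v}}{Z_s}h_{s+v}(X_{s+v}),\qquad b^*=\frac{\bar Z_{\bar s+v}}{\bar Z_{\bar s}}h_{s+v}(\bar X_{\bar s+v}).$$
Condition on the two paths up to $s$ and $\bar s$. The variables $a^*,b^*$ are independent and have means at most $a,b$. Their displacements differ from $d,\bar d$ by at most $2\omega v\le u/50$. In particular, $|a^*-a|\ge|d|/2$ whenever $\chi(d,a-b)>0$. Conditionally, therefore,
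$$\Gamma(a,b)-E\Gamma(a^*,b)\gtrsim uE\chi(d,a-b).\tag{14}$$
This holds with any constant in $[0,1]$ in place of $b$, and also with the two variables interchanged.

Concavity gives $z\Gamma(a,b)\le\Gamma(za,b)$ for $0\le z\le1$. By (14), the process $Z_s\Gamma(a,0)$ is thus a nonnegative supermartingale whose expected loss over $[s,s+v]$ is at least a constant times $uEZ_s\chi(d,a)$. The integral of these losses over $s$ is at most $v$ times the initial mean. Since $\Gamma(a,0)\le a$, we obtain (11).

For (12), fix $c=\bar s-s$ and apply the same argument to $\bar Z_{\bar s}\Gamma(0,b)$, starting at $s_0=\max(0,-c)$. The initial mean of $\bar Z_{\bar s}b$ is
$$\int_{s\ge s_0}g(s)\mu_{s+c}(G)\,ds.$$
Its integral over $-2\le c\le2$ is at most $f$, which proves (12).

For (13), let $\Gamma^*(a,b)=\min(\Gamma(a,b),CLb)$. Since $\log(1+1/u)=O(L)$, we can choose $C$ so that $\Gamma^*=\Gamma$ when $b\ge u/2$. The function $\Gamma^*$ is again nonnegative, concave, and nondecreasing. For fixed $c$, the process $Z_s\bar Z_{\bar s}\Gamma^*(a,b)$ is therefore a supermartingale. Independence and Jensen's inequality give, conditionally,
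$$E\Gamma^*(a^*,b^*)\le\min\{E\Gamma(a^*,b),E\Gamma(a,b^*)\}.$$
When $b\ge u/2$, (14) now bounds the loss from below by either term in (13), times a constant multiple of $u$. The initial mean is at most $CL$ times that of $\bar Z_{\bar s}b$. Integrating over $s$ and $c$ finishes the proof. ∎

We now prove (10). Let $T_1,T_2,T_3$ be independent times. Each of $T_1,T_3$ is zero or exponential of rate $r$, with equal probabilities, and $T_2$ is exponential of rate $2r$. The transition matrices over these times are $W,R_{2r},W$.

Each time exceeds $\ell$ with probability at most $n^{-100}$. Since $r\le2n^{30}$, $A\le n$, and $\chi\le1/u$, these events contribute $O(1)$ to the bounds on $|Y_{2r}-Y_r|$ below. We omit them.

For a given $s$, write $h=h_s$, $w=X_s$, and $x=X_{s+T_1}$. For a state $y$, let $E_z$ average over $z$ drawn from $W(y,\cdot)$. Define
$$\zeta(y)=Z_{s+T_1}[h_{s+T_1}(y)-h_{s+T_1}(x)]_{u/2}-Z_s\Big(E_z[h(z)-h(w)]_u-[h(x)-h(w)]_u\Big).$$
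Then
$$Y_{2r}-Y_r=O(A)+\int_0^2E\sum_yD_{2r}(x,y)\zeta(y)\,ds.\tag{15}$$
Indeed, the first part of $\zeta$ gives $Y_{2r}$ without an initial interval of mean length at most $1/r$. The second part gives $Y_r$, because $D_r=WD_{2r}W$ and the rows of $D_{2r}$ sum to zero.

Since $T_1\le\ell$ and $|Wh-h|\le3\omega/r$, both parts of $\zeta$ equal $Z_s(h(y)-h(x)+O(u))$. If $h(x)$ and $h(y)$ are both within $u/8$ of $h(w)$, only the term containing $z$ survives. Set
$$\alpha(y)=\min\big(1,\ E_z|[h(z)-h(w)]_u|/u\big)$$
in that case, and $\alpha(y)=1$ otherwise. Then $|\zeta(y)|\lesssim uZ_s\alpha(y)$.

For any number $b$, put $\Delta=h(w)-b$ and
$$\chi_b(y)=\chi(h(x)-h(w),\Delta)+\chi(h(y)-h(w),\Delta)+E_z\chi(h(z)-h(w),\Delta).$$
We have
$$\alpha(y)\lesssim\chi_b(y)+\chi(h(y)-b,\Delta).\tag{16}$$
If $|\Delta|\le2u$, the first term suffices by the definition of $\alpha$. If $|\Delta|>2u$, then $h(y)$ is at distance at least $|\Delta|/2$ from either $h(w)$ or $b$, so the right side is at least $1/3$. When $b=0$ and $h(y)\le u$, the first term suffices in both cases.

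Split the sum in (15) according to whether $h(y)\le u$. For the terms with $h(y)\le u$, apply (3), and then (16) with $b=0$. When $y$ is drawn from $R_{2r}(x,\cdot)$, the states $x,y,z$ are distributed as the positions of $X$ after the successive times $T_1,T_2,T_3$. Conditioning on these times and using (11) bounds this part by a constant times
$$rA\cdot u\cdot\ell/u\lesssim AL.$$

For the terms with $h(y)>u$, apply (4) at scale $2r$ to the array
$$\Psi(x_0,y)=\int_0^2E\big[\zeta(y)1_{\{x=x_0\}}\big]1_{\{h_s(y)>u\}}\,ds.$$
Expand the square using an independent copy $\bar x=\bar X_{\bar s+\bar T_1}$, and use $\alpha\le1$ in one factor. The square of this part of (15) is at most a constant times $r^2A^2u^2\mathcal J$, where
$$\mathcal J=\iint\beta E\Big[Z_s\bar Z_{\bar s}\,\alpha(\rho(x))\,1_{\{h_s(\rho(x))>u\}}1_{\{\rho(x)=\rho(\bar x)\}}\Big]\,ds\,d\bar s$$
and the forest is independent of both chains.

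Take $b=h_s(\bar X_{\bar s})$. If $b<u/2$, the expression in brackets is at most
$$3\bar Z_{\bar s}\,\chi(h(\rho(\bar x))-b,\,b).$$
If $b\ge u/2$, then (16) bounds it by a constant times
$$Z_s\bar Z_{\bar s}\Big(\chi_b(\rho(x))+\chi(h(\rho(\bar x))-b,\Delta)\Big).$$
Each of these terms involves the root of only one state. By (2), we may remove $\beta$ and replace that root by the position of the corresponding chain after a further exponential time of rate $2r$. Inequalities (12) and (13) then give $\mathcal J\lesssim L\ell f/u$.

This part of (15) is therefore at most a constant times
$$rA\sqrt{uL\ell f}\lesssim AL^{3/2}\sqrt{\omega f}.$$
This proves (10). Summing over the $O(L)$ scales proves the theorem. ∎
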